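\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{corollary}[Theorem]{Corollary}
\newtheorem{proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}_N}
\newcommand{\tL}{\tilde{\mathcal{L}}_N}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\class}{$\mathcal{S}$}

\title{Sharp PAC-Bayes Generalisation Bounds\\ for Dynamical Systems Including Deep RNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

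\begin{document}
\maketitle

\begin{abstract}
We prove a sharp PAC-Bayes bound for non-linear dynamical systems, such as stable recurrent neural networks (RNNs), trained on one time-series. Catoni's inequality for i.i.d.\ data remains valid, up to an $\mathcal{O}(1/N)$ transient, once the sample size $N$ is replaced by $N/T$. The memory $T$ is the sum over $k$ of the largest change in the loss that noise of age at least $k$ can cause. No mixing assumption is needed, and $T$ cannot be replaced by $cT$ for any $c<1$. This strengthens the theorem of Eringis, Leth, Tan, Wisniewski and Petreczky under its own hypotheses. The rate becomes $1/N$, with no logarithm, when the training loss is small, and the gains of the systems enter only through their logarithms. For stacked RNNs of depth $D$, a constant exponential in $D$ is replaced by $T\le\kappa D+\mathcal{O}(1)$, and we determine the best possible $\kappa$. This answers their question on the role of depth. A companion bound covers gated predictors which contract only on average.
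\end{abstract}

\section{Introduction}
PAC-Bayesian inequalities certify a learned model from its training loss and the divergence between a posterior and a prior \cite{Alquier24,Catoni07}. Eringis et al.\ \cite{Eringis23} obtained such an inequality for exponentially stable state-space predictors, called class \class{} systems, learned from a single trajectory. Their bound is of order $1/\sqrt N$ whatever the training loss. It is proportional to the gain of the predictor and grows like $(1-\tau)^{-2}$ in the contraction rate $\tau$.

\textbf{Contribution.}
We identify the effective sample size of this learning problem.
\begin{enumerate}
\item The Catoni and kl forms of the i.i.d.\ PAC-Bayes bound hold with $N/T$ in place of $N$, where $T$ is an explicit memory constant (Theorem~\ref{thm:main}). The factor $T$ is optimal for every non-increasing memory profile (Theorem~\ref{thm:lower}).
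\item For stacked RNNs the worst-case effective sample size is asymptotic to $N/(\kappa D)$, with $\kappa$ the root of an explicit equation (Corollary~\ref{cor:depth} and Theorem~\ref{thm:lower}).
\item For bounds of the form used in \cite{Eringis23}, we find the optimal joint dependence on gain and contraction rate, up to absolute constants (Theorem~\ref{thm:gauss} and Proposition~\ref{prop:gausslower}).
\item A fast-rate bound survives without uniform stability (Theorem~\ref{thm:mean}).
\end{enumerate}

\textbf{Motivation.}
Gains multiply when layers are stacked, so a bound proportional to the gain is exponential in the depth. It is asked in \cite[Section 5]{Eringis23} whether the growth with depth comes from the method or from real overfitting. We show that the exponential growth comes from the method, while a linear loss of sample size is real.

\textbf{Generalisation bounds for RNNs.}
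The bounds of \cite{Chen20} for RNNs and of \cite{Racz24} for deep state-space models use independent training sequences. For one trajectory, the closest successors of \cite{Eringis23} are \cite{Petreczky26a} and \cite{Petreczky26b}. The first refines the constants for linear systems and also allows sub-Gaussian noise and unbounded losses. The second gives a uniform bound of order $\ln N/\sqrt N$ for non-linear systems. Both have slow rates and rest on Rio's inequality \cite{Rio00}. We treat bounded losses only.

\textbf{PAC-Bayesian bounds for dependent data.}
Slow rates under weak dependence go back to \cite{AW12}. Sharper results exist for uniformly mixing series \cite{ALW13}, Markov chains with a pseudo-spectral gap \cite{KA26} and regenerative processes \cite{BA26}. Class \class{} data need not even be strongly mixing \cite{Andrews84}. The chromatic bound of \cite{Ralaivola10} has the kl form, but requires a finite range of dependence. Infinite memory can be handled by blocking or by delays \cite{Abeles24}, with a block length that grows like $\ln N$ under exponential forgetting. Our $T$ does not depend on $N$. The fast rates of \cite{ALW13,Ziemann22} concern the excess risk of particular estimators, which we do not study.

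\textbf{Concentration inequalities.}
Martingale bounds for Lipschitz functionals \cite{McDiarmid89,Rio00,DF15,AD26} have a variance proxy quadratic in the Lipschitz constant. A Hoeffding bound of order $\sqrt{T/N}$, with a large absolute constant, can already be deduced from Peligrad, Utev and Wu \cite{PUW07}. For positively curved Markov chains, Zanetti \cite{Zanetti26} caps the Lipschitz estimate at the range of the observable, as we do, and obtains a logarithmic dependence on the Lipschitz constant. Our new tool, Lemma~\ref{lem:key}, gives the exact Bernoulli moment generating function. It extends the inequalities for $m$-dependent and read-$k$ families \cite{Hoeffding63,Finner92,GLSS15}, in the case of sliding windows, to windows of infinite length. Its proof combines the entropy method of \cite{GLSS15} with the idea of charging a decision tree only for the coordinates it reads \cite{OS07,DM23}.

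\textbf{Outline.}
Section~\ref{sec:problem} sets up the problem and gives an informal theorem. Sections~\ref{sec:class} and~\ref{sec:assumptions} describe the systems and the assumptions. The results are in Section~\ref{sec:results}, an example is in Section~\ref{sec:example}, and the proofs are in the Appendix.

\textbf{Notation.}
Norms are Euclidean or spectral, and $\ln_+=\max\{\ln,0\}$. We write $\kl(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$. For $a\ge0$ and $b\in[0,1]$, let
\begin{equation}\label{eq:klplus}
\kl_+(a\|b)\triangleq\sup_{\eta\ge0}\big\{-\eta a-\ln(1-b+be^{-\eta})\big\}.
\end{equation}
This function is jointly convex. It equals $\kl(a\|b)$ if $a<b$, and $0$ otherwise. The coefficients of a power series $c(z)$ are denoted by $c_k$.

\section{Problem Formulation and PAC-Bayes Setting}\label{sec:problem}
The data $q(t)=(y(t),x(t))$, $t\in\mathbb Z$, consist of a label and an input, and are observed for $0\le t<N$. A predictor $\theta\in\Theta$ is a dynamical system started from a fixed state at time $0$. It reads $x(0),\dots,x(t)$ and outputs $\hat y_\theta(t|0)$. For a loss $\ell$ with values in $[0,1]$, put
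\[
\ell_t(\theta)\triangleq\ell\big(y(t),\hat y_\theta(t|0)\big),\qquad
\hL(\theta)\triangleq\frac1N\sum_{t=0}^{N-1}\ell_t(\theta),\qquad
\cL(\theta)\triangleq\lim_{t\to\infty}\E\,\ell_t(\theta).
\]
The last two quantities are the empirical and the generalisation loss. In \cite{Eringis23} the loss is Lipschitz on a bounded set, so the range $[0,1]$ is only a normalisation.

We fix a prior $\pi$ on $\Theta$ and $\delta\in(0,1)$. All functions of $\theta$ are assumed measurable, jointly with the data where relevant. For a posterior $\rho\ll\pi$, let $E_\rho$ denote the average over $\theta\sim\rho$, and let
\[
K\triangleq\KL(\rho\|\pi)+\ln\frac1\delta,\qquad \bar K\triangleq K+2\ln(K+4).
\]

\begin{Theorem}[Informal theorem]\label{thm:informal}
Suppose that the data generator and the predictors are stable, uniformly over $\Theta$. There are explicit constants $T$ and $U$ such that, with probability at least $1-\delta$, every posterior satisfies
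\[
E_\rho\cL\le \hat r+\sqrt{\frac{2\hat r\,T\bar K}{N}}+\frac{2T\bar K}{N},\qquad \hat r\triangleq E_\rho\hL+\frac UN .
\]
For $D$ layers and contraction rate $\tau$, one has $T=\mathcal O\big((D+\ln_+(\text{total gain}))/(1-\tau)\big)$.
\end{Theorem}

\begin{Remark}[Asymptotic properties]
For bounded $K$ the gap is $\mathcal O(1/\sqrt N)$. It is $\mathcal O(1/N)$ when the training loss is $\mathcal O(1/N)$.
\end{Remark}

\paragraph{Proof strategy}
Write the steady-state loss $Z_t$ as a function of the noise. To decide whether $Z_t$ exceeds a threshold $u$, read the noise backwards from time $t$ and stop when the answer is certain. If $u$ is uniform on $[0,1]$, the noise of age $k$ is read with probability at most $w_k$, the remaining oscillation of $Z_t$. Summing over $t$, each noise variable is read at most $T=\sum_kw_k$ times on average. All readings run in the same direction, so one chain rule for relative entropy accounts for all of them. This bounds the moment generating function, and the usual change of measure finishes the proof.

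\section{Class of Dynamical Systems}\label{sec:class}
Consider a system $S$ with bounded state, input and output sets,
\[
s(t+1)=f(s(t),v(t)),\qquad o(t)=g(s(t),v(t)).
\]

\begin{Definition}[Class \class{} system \cite{Eringis23}]
The system is of class \class{}, with constants $C\ge1$, $\tau\in[0,1)$ and $L_v,L_{g,s},L_{g,v}\ge0$, if the following hold.
\begin{enumerate}
\item Each input $v$ on $\mathbb Z$ admits a unique state trajectory $s_v$ on $\mathbb Z$, the \emph{steady state}. Any trajectory with this input, started at time $t_0$, obeys $\|s(t)-s_v(t)\|\le C\tau^{t-t_0}\|s(t_0)-s_v(t_0)\|$.
\item $\|s_v(t)-s_{v'}(t)\|\le L_v\sum_{k\ge1}\tau^{k-1}\|v(t-k)-v'(t-k)\|$.
\item $\|g(s,v)-g(s',v')\|\le L_{g,s}\|s-s'\|+L_{g,v}\|v-v'\|$.
\end{enumerate}
\end{Definition}

We collect the constants in the \emph{gain series}
\[
\Gamma_S(z)\triangleq L_{g,v}+\frac{L_{g,s}L_v\,z}{1-\tau z}.
\]
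By uniqueness, the steady-state output $o_v$ is a time-invariant function of $v$. Conditions 2 and 3 give
\begin{equation}\label{eq:gain}
\|o_v(t)-o_{v'}(t)\|\le\sum_{k\ge0}(\Gamma_S)_k\,\|v(t-k)-v'(t-k)\|.
\end{equation}
For a series interconnection, \eqref{eq:gain} therefore holds with the product of the gain series.

\textbf{Multi-layer RNNs.}
A \emph{stacked RNN with parameters $(\tau,\beta)$} is given by $h_0=x$ and
\begin{equation}\label{eq:rnn}
h_i(t)=\phi_i\big(A_ih_i(t-1)+B_ih_{i-1}(t)+b_i\big),\quad 1\le i\le D,\qquad \hat y=h_D,
\end{equation}
where $\phi_i$ is $1$-Lipschitz, $\|A_i\|\le\tau<1$ and $\|B_i\|\le\beta$. The widths are arbitrary. With state $h_i(t-1)$, each layer is a contraction on a compact invariant set. It is of class \class{} with $C=1$, $L_{g,s}=\tau$ and $L_v=L_{g,v}=\beta$, so its gain series is $\beta/(1-\tau z)$.

\section{Assumptions on Data and Predictors}\label{sec:assumptions}
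Let $e(t)$, $t\in\mathbb Z$, be i.i.d.\ with values in a Borel subset $\mathbb V$ of a Euclidean space. The main theorem uses only the following property.

\begin{Definition}[Memory and transient]\label{def:memory}
A non-negative sequence $(w_k)_{k\ge0}$ is a \emph{profile} of a Borel function $F:\mathbb V^{\{0,1,\dots\}}\to[0,1]$ if
\[
|F(u)-F(u')|\le w_k\quad\text{whenever }u_j=u'_j\text{ for all }j<k .
\]
A predictor $\theta$ has \emph{memory} $T(\theta)\in(0,\infty)$ and \emph{transient} $U(\theta)<\infty$ if there is such an $F$ for which, with $Z_t\triangleq F(e(t),e(t-1),\dots)$,
\[
\sum_{k\ge0}w_k\le T(\theta),\qquad \sum_{t\ge0}|\ell_t(\theta)-Z_t|\le U(\theta)\quad\text{almost surely}.
\]
\end{Definition}

In this case $\cL(\theta)$ exists and equals $\E Z_0$. The definition does not require bounded noise, a Lipschitz loss or exponential decay. It follows from the next assumption, which for $D=1$ is the setting of \cite{Eringis23}.

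\begin{Assumption}[Generator, predictors and loss]\label{as:S}\leavevmode
\begin{enumerate}
\item The set $\mathbb V$ has diameter at most $\Delta_e$. The process $q$ is the steady-state output, for the input $e$, of a class \class{} system with rate $\tau_g$ and gain series $\Gamma_g$.
\item Each predictor is a series interconnection of $D$ class \class{} layers, with constants indexed by $i$. We put $\Gamma_\theta\triangleq\prod_{i=1}^D\Gamma_i$. The initial state of layer $i$ is within $\Delta_i$ of its steady state at time $0$; the diameter of its state set is always a valid $\Delta_i$.
\item $|\ell(y,\hat y)-\ell(y',\hat y')|\le L_\ell(\|y-y'\|+\|\hat y-\hat y'\|)$.
\end{enumerate}
\end{Assumption}

Under this assumption let $\tau_*\triangleq\max\{\tau_g,\tau_1,\dots,\tau_D\}$ and
\begin{gather*}
c(z)\triangleq L_\ell\Delta_e\Gamma_g(z)\big(1+\Gamma_\theta(z)\big),\qquad
d(z)\triangleq L_\ell\sum_{i=1}^D\frac{L^{(i)}_{g,s}C_i\Delta_i}{1-\tau_iz}\prod_{l>i}\Gamma_l(z),\\
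\bar c_k\triangleq\sum_{j\ge k}c_j,\qquad w_k\triangleq\min\{1,\bar c_k\}.
\end{gather*}
We exclude the trivial case $c=0$.

\begin{proposition}\label{prop:memory}
Under Assumption~\ref{as:S}, the predictor has memory $T=\sum_kw_k$ and transient $U=\sum_k\min\{1,d_k\}$. For every $1<z<1/\tau_*$,
\begin{equation}\label{eq:TU}
T\le1+\frac{1+\ln_+c(z)}{\ln z},\qquad U\le1+\frac{1+\ln_+d(z)}{\ln z}.
\end{equation}
In particular,
\begin{equation}\label{eq:Tsimple}
T\le1+\frac{2\big(1+(D+1)\ln2+\ln_+c(1)\big)}{1-\tau_*}.
\end{equation}
\end{proposition}

As in \cite{Eringis23}, evaluating these quantities requires upper bounds on the constants of the generator.

\section{Results}\label{sec:results}
Let $\Phi_a(p)\triangleq-\frac1a\ln(1-p+pe^{-a})$ be Catoni's function, and let $\tL(\theta)\triangleq\hL(\theta)+U(\theta)/N$.

\begin{Theorem}[Main theorem]\label{thm:main}
Let each $\theta\in\Theta$ have memory $T(\theta)$ and transient $U(\theta)$, as is the case under Assumption~\ref{as:S}.
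\begin{enumerate}
\item[(a)] For any $\lambda>0$, with probability at least $1-\delta$,
\[
\forall\rho\ll\pi:\quad E_\rho\,\Phi_{\lambda T(\theta)/N}\big(\cL(\theta)\big)\le E_\rho\tL(\theta)+\frac K\lambda .
\]
\item[(b)] With probability at least $1-\delta$,
\[
\forall\rho\ll\pi:\quad E_\rho\Big[\frac{N}{T(\theta)}\,\kl_+\big(\tL(\theta)\,\big\|\,\cL(\theta)\big)\Big]\le\bar K .
\]
\end{enumerate}
\end{Theorem}

For i.i.d.\ data and static predictors we may take $T=1$ and $U=0$. Part (a) is then exactly Catoni's bound \cite{Catoni07}. Part (b) is the counterpart of the PAC-Bayes-kl bound \cite{Seeger02}. It gives Theorem~\ref{thm:informal} through the next statement.

\begin{corollary}\label{cor:fast}
Suppose that $T(\theta)\le T$ on $\Theta$, and put $\varepsilon\triangleq T\bar K/N$. With probability at least $1-\delta$, every $\rho\ll\pi$ satisfies $\kl_+(E_\rho\tL\|E_\rho\cL)\le\varepsilon$, and hence
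\[
E_\rho\cL\le E_\rho\tL+\min\Big\{\sqrt{\varepsilon/2},\ \sqrt{2\varepsilon E_\rho\tL}+2\varepsilon\Big\}.
\]
\end{corollary}

\begin{corollary}[Stacked RNNs]\label{cor:depth}
Let $0<\tau<1\le\beta$, and let $\kappa$ be the unique positive solution of
\[
\beta\,\tau^{\kappa}(1+\kappa)^{1+\kappa}=\kappa^{\kappa}.
\]
Then $z_*\triangleq\kappa/(\tau(1+\kappa))$ lies in $(1,1/\tau)$. Under Assumption~\ref{as:S} with $\tau_g\le\tau$, every network \eqref{eq:rnn} has memory
\[
T\le\kappa D+1+\frac{1+\ln_+\big(2L_\ell\Delta_e\Gamma_g(z_*)\big)}{\ln z_*}.
\]
If $\Delta_i=\mathcal O\big((\beta/(1-\tau))^i\big)$, then also $U\le\kappa D+\mathcal O(1)$.
\end{corollary}

The next theorem shows that neither $T$ nor $\kappa$ can be lowered. It uses the loss $\min\{1,|y-\hat y|\}$.

\begin{Theorem}[Lower bound]\label{thm:lower}
Consider either of the following families of predictors, with the stated number $A$.
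\begin{enumerate}
\item[(i)] Predictors with a prescribed non-increasing profile $(w_k)\subset[0,1]$ of sum $T\in(0,\infty)$, and transient $T$. Here $A=T$.
\item[(ii)] Networks \eqref{eq:rnn} of depth $D$ and width one, with ReLU activations and $0<\tau<1\le\beta$. Here
\[
A=\sum_{k\ge0}\min\Big\{1,\beta^D\binom{k+D-1}{k}\tau^k\Big\},\qquad \liminf_{D\to\infty}\frac AD\ge\kappa .
\]
\end{enumerate}
Fix $r\in[0,1)$ and $\epsilon>0$. For each sufficiently large $\nu$ there is an integer $J$, with $\ln J\sim\nu(1-r+r\ln r)$ as $\nu\to\infty$, such that the following holds for all large $N$. There are i.i.d.\ data in the unit ball and $J$ predictors in the family, each with $\cL=(\nu+o(1))A/N$ as $N\to\infty$, such that with probability at least $1/2$ one of them satisfies
\[
\hL\le\frac{r\nu A}{N}\qquad\text{and}\qquad \frac NA\,\kl_+(\tL\|\cL)\ge(1-\epsilon)\bar K .
\]
Here $K=\ln(4J)$, which corresponds to a uniform prior, a point-mass posterior and $\delta=1/4$.
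\end{Theorem}

Thus Theorem~\ref{thm:main}(b) becomes false if $T$ is multiplied by any constant smaller than one. These examples have small losses. For losses of constant order, we give a bound of the same form as \cite[Theorem 5.1]{Eringis23}.

\begin{Theorem}\label{thm:gauss}
Under Assumption~\ref{as:S}, let
\[
\sigma(\theta)\triangleq\inf_{m\ge0}\Big\{\Big(\sum_{k<m}w_k\Big)^{1/2}+\bar c_m\Big\}\le\min\big\{\sqrt{T(\theta)},\,c(1)\big\}.
\]
For any $\lambda>0$, with probability at least $1-\delta$,
\[
\forall\rho\ll\pi:\quad E_\rho\cL\le E_\rho\hL+\frac1\lambda\Big[K+\ln E_\pi\exp\Big(\frac{\lambda^2\sigma(\theta)^2}{8N}+\frac{\lambda U(\theta)}N\Big)\Big].
\]
\end{Theorem}

\begin{proposition}\label{prop:gausslower}
Let $y=0$, let $x$ be i.i.d.\ uniform on $\{-1,1\}$, and let $\ell=|y-\hat y|$ with $\hat y\in[0,1]$. Consider the one-layer class \class{} predictors with rate $\tau\in[1/2,1)$, $L_{g,v}=0$ and gain $G=\Gamma_\theta(1)\ge1$. Put
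\[
\Sigma^2\triangleq\frac{\ln\big(1+(1-\tau)G^2\big)}{1-\tau}.
\]
All of them have $\sigma^2\le16\,\Sigma^2$. For one of them, $\sqrt N(\cL-\hL)$ converges in law to a centred Gaussian of variance at least $\Sigma^2/500$.
\end{proposition}

\paragraph{Discussion on the error bound}
In \cite[Theorem 5.1]{Eringis23} the confidence is $1-2\delta$, and the logarithmic term of Theorem~\ref{thm:gauss} is replaced by
\[
\tfrac12\ln E_\pi e^{2\lambda^2W^2/N}+\tfrac12\ln E_\pi e^{2\lambda d(1)/N},\qquad W=L_\ell\big(B(G+H)+\bar\theta G\big).
\]
Here $G=\Gamma_\theta(1)$, $H=\Gamma_\theta'(1)$, $B=\Delta_e\Gamma_g(1)$, $\bar\theta=\Delta_e\Gamma_g'(1)$ and $\Delta_e=2\|e\|_\infty$, and an explicit estimate is used for $\Delta_1$. As printed, $W$ leaves out the direct effect of the label on the loss: it is nearly zero for a nearly constant predictor, whose empirical loss still fluctuates. We therefore read $G$ as $1+G$ in $W$, as is done in \cite{Petreczky26a}.

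Then $\sigma\le c(1)\le W$ and $U\le d(1)$. By the Cauchy--Schwarz inequality, Theorem~\ref{thm:gauss} is at least as tight for every prior, posterior, $\lambda$ and $N$. If the predictor's rate $\tau$ tends to $1$ with the other constants fixed, $W$ grows like $(1-\tau)^{-2}$. The bounded-differences constant $c(1)$ grows like $(1-\tau)^{-1}$. Our $\sigma$ grows at most like $\big((1-\tau)^{-1}\ln\frac1{1-\tau}\big)^{1/2}$, and by Proposition~\ref{prop:gausslower} even this logarithm is necessary.

\textbf{Role of the depth of RNNs.}
The gain of \eqref{eq:rnn} can be as large as $(\beta/(1-\tau))^D$. A bound proportional to the gain thus needs exponentially many samples. Corollary~\ref{cor:depth} shows that depth divides the sample size by at most $\kappa D+\mathcal O(1)$. Theorem~\ref{thm:lower} shows that this loss does occur, even for i.i.d.\ data, width one and finitely many candidate networks. The cause is that stacking lengthens the response to a single input. This effect is separate from any growth of $\KL(\rho\|\pi)$ with the number of weights.

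\textbf{Predictors which contract only on average.}
The gated unit $s(t+1)=a(x(t))s(t)+(1-a(x(t)))u(x(t))$ is not of class \class{} if the gate $a$ can equal $1$. To cover it, let $(\cF_t)$ be any filtration to which the losses are adapted. Say that $\theta$ has \emph{mean memory} $M\ge1$ if $\cL(\theta)$ exists and there are adapted variables $R_t\in[0,M-1]$, $t\ge-1$, with
\begin{equation}\label{eq:poisson}
\E[\ell_t(\theta)+R_t\mid\cF_{t-1}]\ge\cL(\theta)+R_{t-1},\qquad t\ge0 .
\end{equation}

\begin{Theorem}\label{thm:mean}
If every predictor has mean memory $M$, then for any $\gamma>0$, with probability at least $1-\delta$,
\[
\forall\rho\ll\pi:\quad E_\rho\cL\le(1+\gamma)E_\rho\hL+\Big(1+\frac1\gamma\Big)\frac{M\big(K+\ln(1+\gamma)\big)}N .
\]
\end{Theorem}

Condition \eqref{eq:poisson} is a one-sided Poisson equation. Its usual combination with Azuma's inequality \cite{GO02} costs a factor $M^2$. Bounds linear in the relaxation time are classical under a spectral gap \cite{LP04}. We use instead a multiplicative test function, in the manner of Donsker and Varadhan.

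\begin{proposition}\label{prop:mean}
Keep parts 1 and 3 of Assumption~\ref{as:S}. Let the predictor have a state set of diameter $\Delta$, an output map with Lipschitz constants $L_{g,s},L_{g,v}$, and
\[
\|f(s,x)-f(s',x')\|\le\Lambda(x)\|s-s'\|+L_v\|x-x'\|
\]
for a Borel function $\Lambda\ge0$. Suppose that $\E\prod_{i=0}^{k-1}\Lambda(x(i))\le C\tau^k$, with $\tau<1$, for all $k\ge0$ and every fixed value of $(e(t))_{t<0}$. Then the predictor has mean memory $M=1+\sum_k\min\{1,\omega_k\}$, where
\[
\omega(z)\triangleq L_\ell\Big(1+L_{g,v}+\frac{CL_{g,s}L_vz}{1-\tau z}\Big)\chi(z)+\frac{L_\ell CL_{g,s}\Delta}{1-\tau z},\qquad
\chi_j\triangleq\Delta_e\sum_{i>j}(\Gamma_g)_i .
\]
\end{proposition}

For the gated unit, with Lipschitz $a\in[0,1]$ and $u\in[-1,1]$ and i.i.d.\ data, the hypothesis reduces to $\E\,a(x(0))<1$.

\section{Illustrative Example}\label{sec:example}
We evaluate the bounds on one architecture; no simulation is involved. Let $q(t)=\frac12q(t-1)+\frac12e(t)$ and $\Delta_e=L_\ell=1$. For symmetric two-valued noise this is the non-mixing process of \cite{Andrews84}. The predictors are $\tanh$ networks \eqref{eq:rnn} with $D=20$, widths at most $100$, zero initial states, $\tau=1/2$ and $\beta=1$. For these parameters $\kappa\approx3.40$.

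We have $\Gamma_g(z)=1/(2-z)$, $\Gamma_\theta(z)=(1-z/2)^{-20}$ and $\Delta_i\le10$. Hence $c(3/2)=2(1+4^{20})$ and $d(3/2)\le\frac{20}3\,4^{20}$, and \eqref{eq:TU} gives $T\le74$ and $U\le77$. In contrast, $W\ge22\cdot2^{20}$. For $N=10^6$, $K=100$ and $E_\rho\hL=0.01$, the bounds compare as follows. The first two are taken at their best $\lambda$ and without their transients.

\begin{center}
\begin{tabular}{lll}
\toprule
Method & Inequality & Bound on $E_\rho\cL$\\
\midrule
Eringis et al.\ \cite{Eringis23} & gap $\le2W\sqrt{K/N}$ & above $4\cdot10^5$\\
Bounded differences & gap $\le c(1)\sqrt{K/(2N)}$ & above $7\cdot10^3$\\
Corollary~\ref{cor:fast} & $\kl_+(0.010077\,\|\,E_\rho\cL)\le0.0081$ & $0.029$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}
For PAC-Bayes bounds on stable dynamical systems, a trajectory of length $N$ is worth $N/T$ independent samples, and in the worst case no more. The memory $T$ is logarithmic in the gains and linear in the depth. Two limitations remain: the loss must be bounded, and the constants of the generator must be bounded in advance. Estimating $T$ from the trajectory, in the spirit of \cite{KA26,AD26}, is a natural next step.

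\appendix
\section{Appendix}
Theorem~\ref{thm:main} depends only on Lemmas~\ref{lem:DV} and~\ref{lem:key}. Theorem~\ref{thm:gauss} also uses Proposition~\ref{prop:memory}. Theorem~\ref{thm:mean} uses only Lemma~\ref{lem:DV}.

\subsection{Lemmas}
The first lemma is the standard change of measure \cite{Alquier24}.

\begin{lemma}\label{lem:DV}
If $E_\pi\E\,e^{X(\theta)}\le1$, then with probability at least $1-\delta$, $E_\rho X\le K$ for all $\rho$ with $\KL(\rho\|\pi)<\infty$.
\end{lemma}
\begin{proof}
By Fubini's theorem and Markov's inequality, $E_\pi e^X\le1/\delta$ with probability at least $1-\delta$. Now use the Donsker--Varadhan inequality $E_\rho X\le\KL(\rho\|\pi)+\ln E_\pi e^X$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $F$ have a profile with $\sum_kw_k\le T$, where $0<T<\infty$. Put $Z_t=F(e(t),e(t-1),\dots)$, $\mu=\E Z_0$ and $V_N=\frac1N\sum_{t=0}^{N-1}Z_t$. Then, for all $\eta\in\mathbb R$,
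\[
\E\exp\Big(\frac NT\,\eta V_N\Big)\le\big(1-\mu+\mu e^{\eta}\big)^{N/T}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a finite space.}
Take increasing finite partitions $\mathcal P_m$ of $\mathbb V$ which generate its Borel sets. Let $F_m$ be the conditional expectation of $F$ given the $\mathcal P_m$-cells of the first $m$ coordinates, discarding null cells. Suppose that two sequences of cells agree in their first $k\le m$ places. The two conditional laws are product measures with the same first $k$ factors, so they can be coupled to agree in the first $k$ coordinates. Hence $(w_k)$ is a profile of $F_m$. Also, $F_m$ has mean $\mu$, and $F_m\to F$ almost surely by martingale convergence.

By bounded convergence, we may therefore assume that $\mathbb V$ is finite, that the law $p$ of $e(0)$ has full support, and that $F$ depends on its first $m$ coordinates. Let $P$ be the product law of $(e(j))_{1-m\le j<N}$, and let $Q$ be any law on the same finite set. Define the random variables
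\[
I_j\triangleq\KL\big(Q(e(j)\in\cdot\mid e(i),\,i>j)\,\big\|\,p\big)\ge0 .
\]
The chain rule, in decreasing order of time, gives
\begin{equation}\label{eq:chain}
\sum_j\E_QI_j=\KL(Q\|P).
\end{equation}

\emph{Step 2: one time and one threshold.}
Fix $0\le t<N$ and $u\in[0,1]$. For $0\le k\le m$, let $Y_k=(e(t),\dots,e(t-k+1))$, with $Y_0$ empty. Let $Z^-_k$ and $Z^+_k$ be the smallest and largest values of $Z_t$ compatible with $Y_k$. The intervals $\mathcal J_k=[Z_k^-,Z_k^+)$ decrease with $k$. The length of $\mathcal J_k$ is at most $w_k$, and $\mathcal J_m$ is empty. For $0\le k<m$ put
\[
O_k=\begin{cases}e(t-k)&\text{if }u\in\mathcal J_k,\\ *&\text{otherwise.}\end{cases}
\]
The transcript $O=(O_0,\dots,O_{m-1})$ determines whether $Z_t>u$. Indeed, let $k$ be the first index with $u\notin\mathcal J_k$. Then $O$ reveals $Y_k$, and either $u<Z_k^-\le Z_t$ or $Z_t\le Z_k^+\le u$. By data processing,
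\[
\kl\big(Q(Z_t>u)\,\|\,P(Z_t>u)\big)\le\KL(Q_O\|P_O),
\]
where $Q_O$ and $P_O$ are the laws of $O$.

We expand the right-hand side by the chain rule. The prefix $(O_0,\dots,O_{k-1})$ determines whether $u\in\mathcal J_k$. If $u\notin\mathcal J_k$, then $O_k=*$ under both laws, which contributes nothing. If $u\in\mathcal J_k$, conditioning on the prefix is the same as conditioning on $Y_k$, and $O_k=e(t-k)$ has conditional law $p$ under $P$. Thus
\begin{align*}
\KL(Q_O\|P_O)&=\sum_{k<m}\E_Q\Big[\mathbf 1\{u\in\mathcal J_k\}\,\KL\big(Q(e(t-k)\in\cdot\mid Y_k)\,\|\,p\big)\Big]\\
&\le\sum_{k<m}\E_Q\big[\mathbf 1\{u\in\mathcal J_k\}\,I_{t-k}\big].
\end{align*}
For the inequality, note that $Y_k$ is a function of $(e(i))_{i>t-k}$. Convexity of relative entropy then bounds the inner divergence by $\E_Q[I_{t-k}\mid Y_k]$, and the indicator is a function of $Y_k$.

\emph{Step 3: averaging.}
Integrate over $u\in[0,1]$. We have $\int_0^1Q(Z_t>u)\,du=\E_QZ_t$ and $\int_0^1P(Z_t>u)\,du=\mu$. Since $\kl$ is jointly convex and $I_{t-k}$ does not depend on $u$,
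\[
\kl(\E_QZ_t\|\mu)\le\sum_{k<m}w_k\,\E_QI_{t-k}.
\]
Now sum over $t$. Each $\E_QI_j$ receives total weight at most $T$. By convexity and \eqref{eq:chain},
\begin{equation}\label{eq:transport}
N\,\kl(\E_QV_N\|\mu)\le T\,\KL(Q\|P).
\end{equation}

\emph{Step 4: duality.}
Choose $dQ/dP$ proportional to $\exp(N\eta V_N/T)$, and put $a=\E_QV_N$. By \eqref{eq:transport},
\[
\ln\E_Pe^{N\eta V_N/T}=\frac NT\eta a-\KL(Q\|P)\le\frac NT\big(\eta a-\kl(a\|\mu)\big)\le\frac NT\ln(1-\mu+\mu e^\eta).
\]
The last step is the Donsker--Varadhan inequality on $\{0,1\}$.
\end{proof}

\subsection{Class Properties}
\begin{proof}[\textbf{Proof of Proposition~\ref{prop:memory}}]
Let $Z_t=F(e(t),e(t-1),\dots)$ be the loss when all layers are in steady state. Apply \eqref{eq:gain} to the generator and to each layer, and then use the Lipschitz property of $\ell$. This gives
\begin{equation}\label{eq:lip}
|F(u)-F(u')|\le\sum_{k\ge0}c_k\frac{\|u_k-u'_k\|}{\Delta_e}\le\sum_{k:\,u_k\ne u_k'}c_k .
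\end{equation}
So $F$ is continuous and has the profile $w_k=\min\{1,\bar c_k\}$.

Let $v_i$ and $\bar v_i$ be the actual and the steady-state output of layer $i$, with $v_0=\bar v_0=x$. Set $v_i(t)=\bar v_i(t)$ for $t<0$, and let $\epsilon_i(t)=\|v_i(t)-\bar v_i(t)\|$. Compare both $v_i$ and $\bar v_i$ with the steady-state output of layer $i$ for the input $v_{i-1}$. The inputs $v_{i-1}$ and $\bar v_{i-1}$ agree at negative times, so their steady states agree at time $0$. Conditions 1 and 3 of class \class{} and \eqref{eq:gain} now give, for $t\ge0$,
\[
\epsilon_i(t)\le L_{g,s}^{(i)}C_i\Delta_i\tau_i^t+\sum_{k=0}^t(\Gamma_i)_k\,\epsilon_{i-1}(t-k).
\]
By induction on $i$, $L_\ell\epsilon_D(t)\le d_t$. Hence $|\ell_t-Z_t|\le\min\{1,d_t\}$.

For $1<z<1/\tau_*$ we have $\bar c_k\le c(z)z^{-k}$ and $d_k\le d(z)z^{-k}$. For any $a\ge0$,
\[
\sum_{k\ge0}\min\{1,az^{-k}\}\le1+\int_0^\infty\min\{1,az^{-s}\}\,ds\le1+\frac{1+\ln_+a}{\ln z},
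\]
which proves \eqref{eq:TU}. Finally take $z=2/(1+\tau_*)$. Then $\ln z\ge(1-\tau_*)/2$, and $z/(1-\tau z)\le2/(1-\tau)$ for every $\tau\le\tau_*$. So each gain series at $z$ is at most twice its value at $1$. Thus $c(z)\le2^{D+1}c(1)$, and \eqref{eq:Tsimple} follows.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:mean}}]
Let $\cF_t=\sigma(e(i),\,i\le t)$. The process $\xi_t=(s(t+1),e(t),e(t-1),\dots)$ is an adapted, time-homogeneous Markov chain. Let $\psi_k(\xi)$ be the expectation of $\ell_k$ when $\xi_{-1}=\xi$.

Run the chain from two starting points with the same noise $e(0),e(1),\dots$. By \eqref{eq:gain}, $\|q(j)-q'(j)\|\le\chi_j$. Iterating the condition on $f$ gives
\[
\|s(k)-s'(k)\|\le\Delta\prod_{0\le i<k}\Lambda(x(i))+L_v\sum_{0\le j<k}\chi_j\prod_{j<i<k}\Lambda(x(i)).
\]
Conditioning the $j$th product on $\cF_j$, we see that the expectation is at most $C\Delta\tau^k+CL_v\sum_{j<k}\chi_j\tau^{k-1-j}$. Moreover,
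\[
|\ell_k-\ell_k'|\le L_\ell\big((1+L_{g,v})\chi_k+L_{g,s}\|s(k)-s'(k)\|\big).
\]
So the oscillation of $\psi_k$ is at most $\min\{1,\omega_k\}$, which is summable.

By the Markov property, $\psi_{k+1}(\xi)=\E[\psi_k(\xi_0)\mid\xi_{-1}=\xi]$. The intervals $[\inf\psi_k,\sup\psi_k]$ are therefore nested, and they shrink to a point. The $k$th interval contains $\E\ell_k$, so that point is $\cL$. The series $R=\sum_{k\ge0}(\psi_k-\cL)$ converges uniformly and has oscillation at most $M-1$. It satisfies $\E[\ell_t+R(\xi_t)\mid\cF_{t-1}]=\cL+R(\xi_{t-1})$. Take $R_t=R(\xi_t)-\inf R$.
\end{proof}

\subsection{Proofs of Main Results}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Fix $\theta$. Since $V_N\le\tL$ almost surely, Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:mgf}
\E\exp\Big(-\frac NT\,\eta\tL\Big)\le\big(1-\cL+\cL e^{-\eta}\big)^{N/T},\qquad\eta\ge0 .
\end{equation}
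For $\eta=\lambda T/N$, this reads $\E\exp\{\lambda(\Phi_{\lambda T/N}(\cL)-\tL)\}\le1$. Lemma~\ref{lem:DV} yields (a).

For (b), let $X=\frac NT\kl_+(\tL\|\cL)$. We claim that $\bP(X\ge s)\le e^{-s}$ for $s>0$. If $\cL\in\{0,1\}$, then $X=0$ almost surely. Otherwise the event $\{X\ge s\}$ is either empty or of the form $\{\tL\le a\}$, where $\frac NT\kl_+(a\|\cL)=s$. The claim then follows from Markov's inequality, \eqref{eq:mgf} and \eqref{eq:klplus}.

The function $\varphi(x)=x-2\ln(2+x)$ is convex and strictly increasing on $[0,\infty)$. By the claim,
\[
\E e^{\varphi(X)}\le\int_0^\infty\frac{dx}{(2+x)^2}=\frac12 .
\]
By Lemma~\ref{lem:DV} and Jensen's inequality, with probability at least $1-\delta$ we have $\varphi(E_\rho X)\le K-\ln2$ for all $\rho$. Put $u=K+4$. From $\ln u\le\ln5+u/5-1$ we get $2+\bar K=u-2+2\ln u\le\frac75u\le\sqrt2\,u$. Hence
\[
\varphi(\bar K)=K+2\ln\frac{u}{2+\bar K}\ge K-\ln2,
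\]
and so $E_\rho X\le\bar K$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:fast}}]
The first claim follows from (b) and the convexity of $\kl_+$. For $a<b$ we have the standard inequalities $\kl(a\|b)\ge2(b-a)^2$ and $\kl(a\|b)\ge(b-a)^2/(2b)$. Solving each for $b$ gives the second claim.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:depth}}]
Define
\begin{equation}\label{eq:psi}
\Psi(x)\triangleq\ln\beta+x\ln\tau+(1+x)\ln(1+x)-x\ln x .
\end{equation}
This function is strictly concave, with $\Psi(0+)=\ln\beta\ge0$ and $\Psi(x)\to-\infty$ as $x\to\infty$. Its maximum is $\ln(\beta/(1-\tau))>0$, attained at $x=\tau/(1-\tau)$. So it has a unique positive zero $\kappa$, it is positive on $(0,\kappa)$, and $\kappa>\tau/(1-\tau)$. The last inequality gives $1<z_*<1/\tau$.

Let $\Gamma(z)=\beta/(1-\tau z)$. The equation $\Psi(\kappa)=0$ says that $\Gamma(z_*)=\beta(1+\kappa)=z_*^\kappa$. Therefore $c(z_*)\le2L_\ell\Delta_e\Gamma_g(z_*)z_*^{\kappa D}$, and \eqref{eq:TU} bounds $T$. If $\Delta_i=\mathcal O(\Gamma(1)^i)$, then
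\[
d(z_*)=\mathcal O\Big(\sum_{i=1}^D\Gamma(1)^i\,\Gamma(z_*)^{D-i}\Big)=\mathcal O(z_*^{\kappa D}),
\]
because $\Gamma(1)<\Gamma(z_*)$. This bounds $U$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gauss}}]
Fix $\theta$ and $m\ge0$. Put $\cG_j=\sigma(e(i),\,i\ge j)$, $T_m=\sum_{k<m}w_k$ and $Z_t^m=\E[Z_t\mid\cG_{t-m+1}]$. Write $N(V_N-\cL)=S_1+S_2$, with
\[
S_1=\sum_{t=0}^{N-1}(Z_t^m-\cL),\qquad S_2=\sum_{t=0}^{N-1}(Z_t-Z_t^m).
\]
If $m=0$, then $S_1=0$. Otherwise $Z_t^m$ has the profile $(w_0,\dots,w_{m-1},0,\dots)$. Lemma~\ref{lem:key} and Hoeffding's lemma, $\ln(1-\mu+\mu e^\eta)\le\eta\mu+\eta^2/8$, give $\ln\E e^{sS_1}\le s^2NT_m/8$ for all real $s$.

Next, $S_2=\sum_j\zeta_j$, where
\[
\zeta_j=\sum_{0\le t<N,\ t\ge j+m}\big(\E[Z_t\mid\cG_j]-\E[Z_t\mid\cG_{j+1}]\big).
\]
These are martingale differences in decreasing order of $j$. By \eqref{eq:lip}, given $\cG_{j+1}$, the variable $\zeta_j$ lies in an interval of length $l_j=\sum_tc_{t-j}$, summed over the same $t$. We have $l_j\le\bar c_m$ and $\sum_jl_j=N\bar c_m$, so the series converges uniformly. Applying Hoeffding's lemma conditionally gives $\ln\E e^{sS_2}\le s^2\sum_jl_j^2/8\le s^2N\bar c_m^2/8$.

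Let $\sigma_m=\sqrt{T_m}+\bar c_m$. H\"older's inequality with exponents $\sigma_m/\sqrt{T_m}$ and $\sigma_m/\bar c_m$ gives $\ln\E e^{s(S_1+S_2)}\le s^2N\sigma_m^2/8$. (If a denominator is zero, the corresponding sum vanishes.) Take $s=-\lambda/N$, use $V_N\le\hL+U/N$, and take the infimum over $m$:
\[
\E e^{\lambda(\cL-\hL)}\le\exp\Big(\frac{\lambda^2\sigma^2}{8N}+\frac{\lambda U}N\Big).
\]
Apply Lemma~\ref{lem:DV} to $\lambda(\cL-\hL)$ minus the logarithm of the $\pi$-average of the right-hand side. The two upper bounds on $\sigma$ come from $m\to\infty$ and $m=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:mean}}]
Put $\eta=\gamma/M$, $a=1-e^{-\eta}$ and $b=a/(1+a(M-1))$. Then $b/a\le1-bR_t\le1$. Since $e^{-\eta\ell_t}\le1-a\ell_t$,
\[
e^{-\eta\ell_t}(1-bR_t)\le1-bR_t-a\ell_t(1-bR_t)\le1-b(R_t+\ell_t).
\]
By \eqref{eq:poisson}, the conditional expectation of the right-hand side given $\cF_{t-1}$ is at most
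\[
1-b\cL-bR_{t-1}\le(1-b\cL)(1-bR_{t-1})\le e^{-b\cL}(1-bR_{t-1}).
\]
Iterating gives $\E e^{-\eta N\hL}\le(a/b)e^{-bN\cL}$. From $\eta/(1+\eta)\le a\le\eta$ we get $a/b\le1+\gamma$ and $1/b=1/a+M-1\le M(1+\gamma)/\gamma$. Hence
\[
\E\exp\Big\{\frac{\gamma N}{M}\Big(\frac{\cL}{1+\gamma}-\hL\Big)\Big\}\le1+\gamma,
\]
and Lemma~\ref{lem:DV} completes the proof.
\end{proof}

\subsection{Proofs of the Lower Bounds}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
\emph{The data.}
Let $j=\lfloor r\nu\rfloor$, $p_*=e^{-\nu}\nu^j/j!$ and $J=\lceil1/p_*\rceil$. Put $h(r)=1-r+r\ln r>0$, with $h(0)=1$. By Stirling's formula, $\ln J\sim\bar K\sim\nu h(r)$ as $\nu\to\infty$. For $N>\nu J$, let $y=0$ and let $x(t)=e(t)$ be i.i.d.\ in $\mathbb R^J$. It equals each coordinate vector with probability $p=\nu/N$, and $0$ otherwise.

\emph{The predictors.}
Predictor $i$ reads only the coordinate $x_i$. In case (i), put $a_k=w_k$ and $\hat y_i(t|0)=\max_{0\le k\le t}w_kx_i(t-k)$. Since $w$ is non-increasing, $Z_t=\sup_{k\ge0}w_kx_i(t-k)$ has profile $w$. Also $|\ell_t-Z_t|\le w_{t+1}$, so $U=T$ is a valid transient.

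In case (ii), take recurrent weights $\tau$, input weights $\beta$, and zero biases and initial states. All signals are non-negative, so the network acts linearly, with transfer function $\beta^D(1-\tau z)^{-D}$. Thus
\[
\hat y_i(t|0)=\sum_{k=0}^t\alpha_kx_i(t-k),\qquad\alpha_k=\beta^D\binom{k+D-1}k\tau^k .
\]
Put $a_k=\min\{1,\alpha_k\}$. The state of layer $l$ is at most $(\beta/(1-\tau))^l$, so Proposition~\ref{prop:memory} gives a transient $U$ independent of $\nu$ and $N$.

In both cases $\sum_ka_k=A$, and
\begin{equation}\label{eq:sandwich}
\max_{0\le k\le t}a_kx_i(t-k)\le\ell_t(i)\le\sum_{k=0}^ta_kx_i(t-k).
\end{equation}

\emph{The two losses.}
Decomposing according to the most recent time at which $x_i=1$, we get from \eqref{eq:sandwich} that $\sum_ka_kp(1-p)^k\le\cL(i)\le pA$. Hence $N\cL(i)\to\nu A$. Also $N\hL(i)\le An_i$, where $n_i=\sum_{t=0}^{N-1}x_i(t)$.

As $N\to\infty$, the multinomial counts $n_1,\dots,n_J$ converge to independent Poisson variables of mean $\nu$. The probability that some $n_i$ equals $j$ tends to $1-(1-p_*)^J\ge1-1/e>1/2$. For such an $i$, we have $\hL(i)\le jA/N\le r\nu A/N$.

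Put $r_\nu=(j+U/A)/\nu$, which is below $1$ for large $\nu$. Since $\kl_+$ is non-increasing in its first argument,
\[
\frac NA\,\kl_+\big(\tL(i)\,\|\,\cL(i)\big)\ge\frac NA\,\kl_+\Big(\frac{r_\nu\nu A}N\,\Big\|\,\cL(i)\Big)\xrightarrow[N\to\infty]{}\nu\,h(r_\nu).
\]
As $\nu\to\infty$ we have $r_\nu\to r$, so $\nu h(r_\nu)/\bar K\to1$. Choosing first $\nu$ and then $N$ large gives the stated inequality.

\emph{The size of $A$ in case (ii).}
Fix $0<x<\kappa$, and let $k_D=\lfloor xD\rfloor$. By Stirling's formula, $D^{-1}\ln\alpha_{k_D}\to\Psi(x)>0$, with $\Psi$ as in \eqref{eq:psi}. Also $\alpha_0=\beta^D\ge1$. The ratio $\alpha_{k+1}/\alpha_k=\tau(k+D)/(k+1)$ is non-increasing in $k$, so $(\alpha_k)$ is log-concave. For large $D$ it follows that $\alpha_k\ge1$ for all $k\le k_D$, and so $A\ge xD$. Now let $x\uparrow\kappa$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:gausslower}}]
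Put $n=1/(1-\tau)\ge2$ and $u=G^2/n$, so that $\Sigma^2=n\ln(1+u)$.

\emph{Upper bound.}
Here $\Gamma_g=1$, $\Delta_e=2$ and $L_\ell=1$. Thus $\sigma\le\sqrt m+2G\tau^{m-1}$ for every $m\ge1$. If $u\le1$, take $m=1$. Then $\sigma^2\le9G^2\le9\Sigma^2/\ln2\le16\Sigma^2$. If $u>1$, take $m=1+\lceil\frac n2\ln u\rceil$. Then $G\tau^{m-1}\le\sqrt n$, and $\sigma^2\le2m+8n\le10n+n\ln u\le16\Sigma^2$.

\emph{Construction.}
Let
\[
m=\big\lceil n\big(1+\tfrac14\ln_+u\big)\big\rceil,\qquad\alpha=\frac{\min\{1,\sqrt u\}}{8\sqrt m}.
\]
Since $\tau^n\ge1/4$, we have $\tau^{m-1}\ge\frac14\min\{1,u^{-1/2}\}$. Together with $m\ge n$, this gives
\begin{equation}\label{eq:alpha}
2\alpha\le(G/n)\,\tau^{m-1}.
\end{equation}
Let $\mathrm{clip}$ be the projection onto $[0,1]$. Take the state $(s_1,\dots,s_{m-1},o)\in[-\alpha,\alpha]^{m-1}\times[0,1]$, the output $o$, and the updates
\[
s_1(t+1)=\alpha x(t),\quad s_{k+1}(t+1)=s_k(t),\quad o(t+1)=\mathrm{clip}\Big(\tfrac12+\alpha x(t)+\sum_{k=1}^{m-1}s_k(t)\Big).
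\]
The update is Lipschitz, and two trajectories with the same input merge after $m$ steps. So condition 1 of class \class{} holds with rate $\tau$ and some finite $C$. The steady states for two inputs differ by at most $2\alpha\sum_{k=1}^m|x(t-k)-x'(t-k)|$. By \eqref{eq:alpha}, we may take $L_v=G/n$, $L_{g,s}=1$ and $L_{g,v}=0$, and the gain is $G$.

\emph{Variance.}
For $t\ge m$ the loss equals $Z_t=\mathrm{clip}\big(\frac12+\alpha\sum_{k=1}^mx(t-k)\big)$. Fix $1\le k\le m$, and let $S'$ be this sum of signs with the $k$th term removed. Changing $x(t-k)$ from $-1$ to $1$ never lowers $Z_t$. It raises $Z_t$ by $2\alpha$ when $\alpha|S'|\le1/4$. By Chebyshev's inequality,
\[
\E[Z_t\,x(t-k)]\ge\alpha(1-16\alpha^2m)\ge\tfrac34\alpha .
\]
The variables $x(0),\dots,x(N-m-1)$ are centred and orthonormal. Bessel's inequality gives $\mathrm{Var}(NV_N)\ge(N-m)(3\alpha m/4)^2$.

A bounded, stationary, $m$-dependent sequence satisfies the central limit theorem, with limiting variance $\lim_N\mathrm{Var}(NV_N)/N$ \cite{HR48}. This variance is at least
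\[
\frac9{1024}\,m\min\{1,u\}\ge\frac9{4096}\,n\ln(1+u)\ge\frac{\Sigma^2}{500}.
\]
Since $|\hL-V_N|\le m/N$, the same limit holds for $\sqrt N(\cL-\hL)$.
\end{proof}

\end{document}
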